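# When Streaming Succeeds: The 4/9 Threshold for Unconstrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unconstrained Submodular Maximization (USM) has been regarded as a problem without a streaming theory, because a good solution may be too large to store. That obstacle does not apply to the optimal value. Suppose the objective arrives as a stream of arbitrary non-negative submodular terms. We give a one-pass algorithm that keeps logarithmically many bits between terms and estimates the maximum of their sum within a factor $4/9-\epsilon$. This ratio is optimal for $o(\sqrt n)$ space, by the known lower bound for maximum directed cut. The algorithm rests on a new structural theorem: for every non-negative submodular function $f$, some modular function lies between $\frac49 f$ and a fixed smoothing of $f$. We also prove that $4/9$ is a barrier for fully dynamic USM in the value-oracle model. Any better estimate of the optimum requires polynomially many queries per update, even if all updates are known in advance.

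## 1 Introduction

A function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ on a ground set of size $n$ is *submodular* if the gain from adding an element never grows as the set grows. *Unconstrained Submodular Maximization* (USM) asks for $\mathrm{OPT}=\max_S f(S)$. It includes maximum cuts in directed graphs and hypergraphs, as well as two-player submodular welfare. Offline, the problem is settled. A random set gives ratio $1/4$ [FMV11], double greedy gives $1/2$ [BFNS15], and beating $1/2$ takes exponentially many queries [FMV11].

Banihashem, Goudarzi, Hajiaghayi, Jabbarzade, and Monemizadeh [BGH+26] began the study of USM on changing inputs. With $O(\sqrt n)$ queries per update, they obtain ratio $0.3$ under insertions, and $0.264$ under insertions and deletions with known deletion times. Hajiaghayi [Haj26] removed the need for deletion times. He also showed that the optimal *value* can be maintained within $\sqrt2-1-\epsilon$ using polylogarithmically many queries per update.

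The starting point of [BGH+26] is that USM has no streaming algorithm. If elements arrive one at a time and only stored elements may be queried, this is true even for the value: with $s$ stored elements, $|S|$ and $\min(|S|,s)$ look the same. In a graph stream, however, what arrives is a piece of the objective, such as one edge of a cut function. This suggests the question: *how well can we estimate the maximum of a sum of submodular functions when the summands arrive in a stream?*

The answer was known when each summand is a single directed edge. In that case Chou, Golovnev, and Velusamy [CGV20] found a sharp threshold at $4/9$. We prove that arbitrary submodular summands, on any number of elements, are no harder.

**Theorem 1 (Informal).** *A one-pass algorithm with logarithmic memory estimates the maximum of any sum of non-negative submodular functions within a factor $4/9-\epsilon$. It spends polynomial time on each summand.*

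By [CGV20], ratio $4/9+\epsilon$ requires $\Omega(\sqrt n)$ space, so Theorem 1 determines the threshold. The same method maintains an explicit $(4/9-\epsilon)$-approximate set under insertions and deletions of summands (Corollary 9).

Our second result concerns the model of [BGH+26, Haj26], in which the function is fixed, elements are inserted and deleted, and memory is unlimited. Those works leave open whether the value can be maintained at the offline ratio $1/2$ with polylogarithmic update time. It cannot.

**Theorem 2 (Informal).** *Maintaining the optimal value of fully dynamic USM within a factor $4/9+\epsilon$ requires $n^{\Omega_\epsilon(1)}$ amortized queries, even with known deletion times.*

Thus the best ratio for the value with subpolynomial update time lies between $\sqrt2-1\approx0.414$ and $4/9\approx0.444$. We do not close this last gap.

### 1.1 Our Techniques

There are two natural ways to summarize a summand. Its value on a random set gives ratio $1/4$. Its marginals along a random order give the certificate of [Haj26], whose ratio is shown there to be exactly $\sqrt2-1$. Our summary is instead adapted to each summand.

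**Overview of algorithm.** Let $\tilde f(S)$ be the expected value of $f$ when each element of $S$ is taken with probability $2/3$ and each other element with probability $1/3$. We prove that there is a modular function $\ell$ with
$$\tfrac49 f(S)\le \ell(S)\le\tilde f(S)\qquad\text{for all }S .$$
These inequalities survive addition, and $\tilde f$ never exceeds $\mathrm{OPT}$. We therefore replace each summand by its modular function and add these up. The maximum of a modular function is determined by an $\ell_1$ norm, which can be sketched.

**Existence of the modular function.** By duality, we must compare an arbitrary distribution on sets with the distribution on a chain that has the same marginals $\mu$. We split the ground set according to whether $\mu_u\ge1/2$, and complement the second part. On each part we follow a four-step walk from the point $2/3$ to the target set, and record the gain on its two upward steps. We bound this gain from above when the other part is at $2/3$, and from below when it is at $0$. Submodularity across the two parts connects the bounds.

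**Fully dynamic setting.** We arrange blocks of elements in a tree and traverse it depth first. Each child hides a fresh partition of its parent's block, so there are too many partitions to learn. Along one random path we then change the optimum by a factor close to $9/4$, without changing any answer the algorithm receives. The details are in Appendix A.

### 1.2 Related Work

Guruswami, Velingker, and Velusamy [GVV17] used an $\ell_1$ sketch to obtain ratio $2/5$ for maximum directed cut, and [CGV20] improved this to $4/9$. With $\tilde O(\sqrt n)$ space, better ratios are possible for directed cuts [SSSV23]. Chou, Golovnev, Sudan, and Velusamy [CGSV24] characterized the sketchability of finite constraint satisfaction problems through pairs of distributions with equal marginals. The idea of separating such distributions by a hyperplane and then sketching a norm comes from that work. Their characterization leaves a separate optimization problem for each family of constraints, and we solve it for the class of all non-negative submodular functions.

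Within our proof, Lemma 12 combines the diagonal lower bound of [BFS15] with an integration by parts like the one in [Haj26]. The computation of $\ell$ uses online gradient ascent [Zin03]. Our hard instance combines the gap $3/5$ versus $4/15$ from [CGV20], the hiding technique of [FMV11, Von13], and a tree-shaped update sequence in the spirit of [CP22].

### 1.3 Preliminaries

We identify a set with its indicator vector, and a number $t$ with the constant vector $t$. For $x\in[0,1]^W$, we write $g(x)$ for the multilinear extension of $g:2^W\to\mathbb R$. This is the expected value of $g$ on a set that contains each $u$ independently with probability $x_u$. A function is *modular* if it has the form $c+\langle a,S\rangle$.

**Definition 3 (Smoothing).** *The smoothing of $f$ is $\tilde f(S)=f(\frac13+\frac13S)$.*

**Definition 4 (Threshold set).** *For $z\in[0,1]^W$, let $T(z)=\{u:z_u\ge\theta\}$, where $\theta$ is uniform in $(0,1]$.*

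**Fact 5.** *Let $g$ be submodular.*

*(a) If $x\le x'$, then $\nabla g(x)\ge\nabla g(x')$.*

*(b) If $x\le x'$ or $x\ge x'$, then $g$ is concave on the segment joining them, and $g(x')\le g(x)+\langle\nabla g(x),x'-x\rangle$.*

*(c) If $g\ge0$, $x\ge s$ on $A$, and $x\le t$ outside $A$, then $g(x)\ge s(1-t)g(A)$.*

*(d) Fix an order, and let $Q_u$ be the set of predecessors of $u$. The* chain function *$g(\emptyset)+\sum_{u\in S}(g(Q_u\cup\{u\})-g(Q_u))$ is at most $g(S)$, with equality on prefixes [Edm70].*

Parts (a) and (b) hold because all second derivatives are non-positive. For (c), concavity and non-negativity give $g(x)\ge s\,g(x\vee A)\ge s(1-t)g(A)$, where $\vee$ is the coordinatewise maximum. Submodularity is preserved by fixing coordinates, by complementing all free coordinates, and by increasing affine changes of coordinates. In particular, $\tilde f$ is submodular.

## 2 The Streaming Unconstrained Algorithm

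We first describe the offline subroutine applied to each summand, and then the streaming algorithm. The main inequality is proved in Section 2.3.

### 2.1 Offline Modular Sandwiches

**Theorem 6 (Sandwich).** *Let $f$ be a non-negative submodular function on a set $V$ of $r$ elements, and let $M=\max f$. There is a modular function $\ell$ with*
$$\tfrac49f\le\ell\le\tilde f .$$
*Moreover, with $\mathrm{poly}(r,1/\epsilon,\log(1/\delta))$ queries and operations, Algorithm 1 finds a modular $\ell$ that satisfies $\frac49f-\epsilon M\le\ell\le\tilde f+\epsilon M$ with probability at least $1-\delta$.*

The theorem follows from the next lemma.

**Lemma 7 (Main Inequality).** *For every $\mu\in[0,1]^V$ there is a vector $w(\mu)$ such that, for all $S\subseteq V$,*
$$\tfrac49 f(S)\le\mathbb E\,\tilde f(T(\mu))+\langle w(\mu),S-\mu\rangle .$$
*Each coordinate of $w(\mu)$ is the mean of a random variable of magnitude $O(M)$ that can be sampled with $O(1)$ queries.*

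---
**Algorithm 1** SANDWICH$(f,\epsilon,\delta)$

1. Let $\hat M$ be the largest value of $f$ on $O(\log(2/\delta))$ uniformly random sets. If $\hat M=0$, **return** $0$.
2. Set $N\leftarrow\Theta(r^2/\epsilon^2)$, $\eta\leftarrow1/(\hat M\sqrt N)$, and $\mu_1\leftarrow\frac12$.
3. **For** $t=1$ to $N$:
   - Let $\ell_t=\tilde f(\emptyset)+\langle y_t,\cdot\rangle$ be the chain function of $\tilde f$ for the order of decreasing $\mu_t$.
   - Estimate $\tilde f(\emptyset)$, $y_t$, and $w(\mu_t)$ by sampling. Let $z_t$ be the resulting estimate of $w(\mu_t)-y_t$.
   - Let $\mu_{t+1}$ be the projection of $\mu_t+\eta z_t$ onto $[0,1]^V$.
4. **Return** the average of the estimated functions $\ell_t$.
---

*Proof of Theorem 6.* Assume $M>0$. By Fact 5(c), a uniformly random set has mean value at least $M/4$. It therefore has value at least $M/8$ with probability at least $1/7$. Use $O(r^2\epsilon^{-2}\log(rN/\delta))$ samples for each estimated number. By Hoeffding's inequality, with probability at least $1-\delta$ we have $\hat M\in[M/8,M]$ and every estimate has error at most $\epsilon M/(8r)$.

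By Fact 5(d), $\ell_t\le\tilde f$. The set $T(\mu_t)$ is a prefix and has mean $\mu_t$, so $\mathbb E\tilde f(T(\mu_t))=\ell_t(\mu_t)$. Lemma 7 therefore gives
$$\tfrac49f(S)\le\ell_t(S)+\langle w(\mu_t)-y_t,\,S-\mu_t\rangle. \tag{1}$$
Projection does not increase the distance to $S$, so
$$\|\mu_{t+1}-S\|_2^2\le\|\mu_t-S\|_2^2-2\eta\langle z_t,S-\mu_t\rangle+\eta^2\|z_t\|_2^2 .$$
Summing over $t$ and using $\|z_t\|_2^2=O(rM^2)$, we obtain for every $S$
$$\frac1N\sum_t\langle z_t,S-\mu_t\rangle\le O(rM/\sqrt N)\le\epsilon M/2 .$$
Now average (1) over $t$. Estimation errors change the inner products by at most $\epsilon M/4$, and the output by at most $\epsilon M/4$. This proves the second claim. For the first, let $\epsilon\to0$. The coefficients of the outputs lie in $[-M,M]$, and any limit point is an exact sandwich. □

### 2.2 Streaming Algorithm for USM

#### 2.2.1 Setting

The input is a stream of at most $m$ submodular functions $f_i:2^{\mathcal V}\to\{0,1,\dots,R\}$, called *terms*. Each term comes with a list of the elements on which it depends, and with a value oracle that is available only while the term is processed. Let $r\le n$ bound the length of these lists. The objective is $f=\sum_i f_i$.

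Memory is the number of bits kept between terms. Our algorithm also uses temporary space polynomial in $r$, $1/\epsilon$, and $\log(nmR)$. A *$\rho$-estimate* is a number in $[\rho\,\mathrm{OPT},\mathrm{OPT}]$.

We use two published results.

- **Sketching [Ind06, KNW10].** Suppose a vector in $\mathbb Z^n$ receives at most $U$ coordinate updates, each of magnitude at most $U$. Its $\ell_1$ norm can be estimated within a factor $1\pm\eta$, with probability $9/10$, using $O(\eta^{-2}\log(nU))$ bits.
- **Hardness [CGV20].** For fixed $\epsilon>0$, a one-pass algorithm that gives a $(4/9+\epsilon)$-estimate of the maximum directed cut with probability $3/4$ needs $\Omega(\sqrt n)$ bits.

#### 2.2.2 Algorithm Description

Algorithm 2 keeps a number $c$ and a sketch of a vector $a$. Together they represent the modular function $c+\langle a,S-\frac12\rangle$, whose maximum is $c+\frac12\|a\|_1$.

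---
**Algorithm 2** STREAMINGUSM

1. Set $\eta\leftarrow\epsilon/16$ and $c\leftarrow0$. Start a sketch of $a=0$.
2. **For** each term $f_i$:
   - Write SANDWICH$(f_i,\eta,\frac1{10m})$ as $c_i+\langle a_i,S-\frac12\rangle$.
   - Round its coefficients toward zero to multiples of $\eta/(n+1)$.
   - Add $c_i$ to $c$, and add $a_i$ to the sketch.
3. Let $\hat a$ be the estimate of $\|a\|_1$. **Return** $(1-10\eta)(c+\hat a/2)$.
---

#### 2.2.3 Analysis

**Theorem 8.** *For $0<\epsilon<4/9$, Algorithm 2 returns a $(4/9-\epsilon)$-estimate with probability at least $3/4$. It uses $O(\epsilon^{-2}\log(nmR/\epsilon))$ bits of memory and $\mathrm{poly}(r,1/\epsilon,\log m)$ queries per term. A $(4/9+\epsilon)$-estimate requires $\Omega(\sqrt n)$ bits, even for $r=2$.*

*Proof.* The cut function of a directed edge is a valid term, so the lower bound is that of [CGV20]. The memory bound follows from the sketching result after scaling by $(n+1)/\eta$.

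With probability at least $4/5$, the sketch and all calls to SANDWICH succeed. Let $M_i=\max f_i$. Rounding changes the $i$th modular function by at most $\eta M_i$, since either $M_i\ge1$ or the function is zero. By Fact 5(c), $\sum_iM_i\le4f(\frac12)\le4\,\mathrm{OPT}$. Hence the sum $\ell$ of the rounded functions satisfies
$$\tfrac49f-8\eta\,\mathrm{OPT}\le\ell\le\tilde f+8\eta\,\mathrm{OPT}. \tag{2}$$
As $\tilde f\le\mathrm{OPT}$, the maximum $c+\frac12\|a\|_1$ of $\ell$ lies between $(\frac49-8\eta)\mathrm{OPT}$ and $(1+8\eta)\mathrm{OPT}$.

The mean of $\ell$ over all sets is $c$, so $c\ge-8\eta\,\mathrm{OPT}$ and $\frac12\|a\|_1\le2\,\mathrm{OPT}$. The sketch therefore adds an error of at most $2\eta\,\mathrm{OPT}$. The output lies between $(\frac49-15\eta)\mathrm{OPT}$ and $\mathrm{OPT}$. □

The algorithm also supports deletions of terms if we allow time exponential in $r$. In place of SANDWICH, take the lexicographically smallest solution of the linear program $\frac49f_i\le\ell\le\tilde f_i$. When a term is presented for deletion, recompute this solution and subtract it.

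**Corollary 9.** *Under $m$ oblivious insertions and deletions of terms, one can maintain a set of expected value at least $(4/9-\epsilon)\mathrm{OPT}$. Each update takes $\mathrm{poly}(r,1/\epsilon,\log m)$ queries and operations in the worst case, and changes at most $r$ elements of the set.*

*Proof.* Run SANDWICH with failure probability $\eta/m$, store each result with its term, and keep $a$ explicitly without rounding. With probability at least $1-\eta$, inequality (2) holds with $4\eta$ in place of $8\eta$.

Give each element an independent uniform label in $\{1,2,3\}$. Select $u$ if its label is $1$, or if its label is $2$ and $a_u>0$. Over the labels, the expected value is $\tilde f(\{u:a_u>0\})$. This set maximizes $\ell$, so the overall expected value is at least $(1-\eta)(\frac49-8\eta)\mathrm{OPT}$. □

### 2.3 Proof of the Main Inequality

We begin with a ground set $W$ on which $\mu\in[\frac12,1]^W$. Let $g$ be submodular on $W$, and let $A\subseteq W$. Put
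$$\kappa=2\mu-1,\qquad K=T(\kappa),\qquad J=T(\kappa/\mu),$$
where the division is coordinatewise.

For expressions $X,Y$ depending on $A$, we write $X\succeq Y$ if there is a *correction vector* $v$, independent of $A$, such that
$$X+\langle v,A-\mu\rangle\ge Y\qquad\text{for all }A.$$
Such relations can be chained, added, and averaged.

**Definition 10 (Walk).** *Let $p_1,p_2,p_3$ be the points with the following coordinates.*

| | $A\setminus J$ | $W\setminus(A\cup J)$ | $A\cap J$ | $J\setminus A$ |
|---|---|---|---|---|
| $p_1$ | $1$ | $2/3$ | $2/3$ | $2/3$ |
| $p_2$ | $1$ | $1/3$ | $2/3$ | $2/3$ |
| $p_3$ | $1$ | $1/3$ | $1$ | $2/3$ |

*They satisfy $\frac23\le p_1\ge p_2\le p_3\ge A$. The* upward gain *of $g$ is*
$$\Lambda(g)=\mathbb E_J\big[g(p_1)-g(\tfrac23)+g(p_3)-g(p_2)\big].$$

The next two lemmas are auxiliary. Lemmas 13 and 14 then bound the upward gain from both sides.

**Lemma 11.** *We have $g(\frac23)\succeq\frac23\mathbb E\,g(p_1)+\frac13g(\frac23A)$. If $g\ge0$, then also $g(\frac23)\succeq\frac13g(A)$.*

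*Proof.* Apply Fact 5(b) at $x=\frac23$ to the points $p_1$ and $\frac23A$. Since $\Pr[u\notin J]=(1-\mu_u)/\mu_u$,
$$\tfrac23\mathbb E\,g(p_1)+\tfrac13g(\tfrac23A)\le g(\tfrac23)+\tfrac29\sum_u\partial_ug(\tfrac23)\Big(A_u\frac{1-\mu_u}{\mu_u}-(1-A_u)\Big).$$
The last factor equals $(A_u-\mu_u)/\mu_u$. This proves the first claim, with $v_u=2\partial_ug(\frac23)/(9\mu_u)$.

If $g\ge0$, Fact 5(c) gives $g(p_1)\ge\frac29g(A)$ and $g(\frac23A)\ge\frac23g(A)$. The left side above is then at least $\frac{10}{27}g(A)\ge\frac13g(A)$. □

**Lemma 12.** *We have $2\,\mathbb E\,g(\frac13+\frac16K)\succeq g(\frac23A)+\frac12g(\frac23)+\frac12g(0)$.*

*Proof.* Define
$$h(x)=g(\tfrac23x),\qquad\phi(t)=h(t),\qquad\alpha(t)=\langle\nabla h(t),A\rangle,\qquad\beta=\alpha-\phi' .$$
All integrals in this proof are over $[\frac12,\frac34]$. Since $\frac12+(t-\frac12)K\le t$, Fact 5(a) gives
$$g(\tfrac13+\tfrac16K)=h(\tfrac12+\tfrac14K)\ge\phi(\tfrac12)+\int\langle\nabla h(t),K\rangle\,dt .$$
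We have $\mathbb E K=2\mu-1$. With correction vector $4\int\nabla h(t)\,dt$, it follows that
$$2\,\mathbb E\,g(\tfrac13+\tfrac16K)\succeq2\phi(\tfrac12)+2\int(2\alpha-\phi')=2\phi(\tfrac34)+4\int\beta .$$
It remains to show that
$$2\phi(\tfrac34)+4\int\beta\ \ge\ h(A)+\tfrac12\phi(1)+\tfrac12\phi(0). \tag{3}$$
Adding a modular function to $h$ changes both sides equally, so assume $\phi(0)=\phi(1)=0$. By Fact 5(b),
$$(1-t)h(A)\le h(A\vee t)\le\phi(t)+(1-t)\alpha(t),\qquad t\,h(A)\le h(tA)\le\phi(t)+t\beta(t).$$
Let
$$\lambda(t)=\frac{\frac12-2(1-t)^2}{t(1-t)} .$$
Then $\lambda(\frac12)=0$, $\lambda(\frac34)=2$, and $0\le\lambda\le2$ in between. Differentiating $\lambda t(1-t)$ shows that $\lambda'=\frac{4-\lambda}t+\frac\lambda{1-t}$. Therefore
$$4\beta=(4-\lambda)\beta+\lambda\alpha-\lambda\phi'\ge4h(A)-\lambda'\phi-\lambda\phi' .$$
Integrating gives $4\int\beta\ge h(A)-2\phi(\frac34)$, which is (3). □

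**Lemma 13.** *We have $2\,\mathbb E\,g(\frac13+\frac13K)\succeq\Lambda(g)+\frac32g(\frac23A)+\frac12g(0)$.*

*Proof.* Let $v_u=\frac13\mathbb E[J_u\,\partial_ug(\frac13+\frac13J)]$. We have $p_3-p_2=\frac13(A\cap J)$ and $p_2\ge\frac13+\frac13J$. Facts 5(a) and 5(b) thus give
$$\mathbb E[g(p_3)-g(p_2)]\le\langle v,A\rangle .$$

Next we bound $\langle v,\mu\rangle$. If $\kappa_u=0$, then $v_u=0$, so fix $u$ with $\kappa_u>0$. Let $\psi(z)=2z/(1+z)$, so that $\kappa/\mu=\psi(\kappa)$. The laws of $K$ given $u\in K$, and of $J$ given $u\in J$, are those of
$$\{e:\kappa_e\ge s\kappa_u\}\quad\text{and}\quad\{e:\psi(\kappa_e)\ge s\psi(\kappa_u)\},$$
where $s$ is uniform in $(0,1]$. The first set is contained in the second, because $\psi$ is increasing and $\psi(sz)\ge s\psi(z)$. By Fact 5(a),
$$\mu_uv_u=\tfrac{\kappa_u}3\,\mathbb E[\partial_ug(\tfrac13+\tfrac13J)\mid u\in J]\le\tfrac{\kappa_u}3\,\mathbb E[\partial_ug(\tfrac13+\tfrac13K)\mid u\in K].$$
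Summing over $u$ and applying Fact 5(b), we get
$$\langle v,\mu\rangle\le\tfrac13\mathbb E\langle\nabla g(\tfrac13+\tfrac13K),K\rangle\le2\,\mathbb E\big[g(\tfrac13+\tfrac13K)-g(\tfrac13+\tfrac16K)\big].$$
Together with Lemma 12, this yields
$$2\,\mathbb E\,g(\tfrac13+\tfrac13K)\succeq\mathbb E[g(p_3)-g(p_2)]+g(\tfrac23A)+\tfrac12g(\tfrac23)+\tfrac12g(0).$$
Finally, Lemma 11 gives $\frac12g(\frac23)\succeq\mathbb E\,g(p_1)-g(\frac23)+\frac12g(\frac23A)$. □

**Lemma 14.** *If $g\ge0$, then $\Lambda(g)+2g(\frac23)\succeq\frac13g(\frac23A)+\frac59g(A)$.*

*Proof.* By Lemma 11,
$$\Lambda(g)+2g(\tfrac23)\succeq\tfrac13g(\tfrac23A)+\mathbb E X,\qquad\text{where } X=\tfrac53g(p_1)+g(p_3)-g(p_2).$$
Fix $J$. Using the four columns of Definition 10, let $a(y)$, $b(y)$, $c(y)$ be the values of $g$ at
$$(1,y,\tfrac23,\tfrac23),\qquad(1,y,1,\tfrac23),\qquad(1,y,1,0),$$
respectively. Then $X=\frac53a(\frac23)+b(\frac13)-a(\frac13)$ and $g(A)=c(0)$.

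By Fact 5, the functions $a$ and $b$ are concave, while $b-a$ and $b-c$ are non-increasing. Hence
$$\begin{aligned}
X&\ge\tfrac56a(1)+\tfrac56b(\tfrac13)+\tfrac16\big(b(\tfrac13)-a(\tfrac13)\big)\\
&\ge\tfrac56a(1)+\tfrac59b(0)+\tfrac5{18}b(1)+\tfrac16\big(b(1)-a(1)\big)\\
&\ge\tfrac59c(0)+\Big[\tfrac23a(1)+b(1)-\tfrac59c(1)\Big].
\end{aligned}$$

Let $g_J$ be $g$ with all coordinates outside $J$ fixed to $1$. Then $a(1)=g_J(\frac23)$ and $c(1)=g_J(A\cap J)$. The second part of Lemma 11, applied on the ground set $J$, gives $a(1)\succeq\frac13c(1)$. Fact 5(c) gives $b(1)\ge\frac13c(1)$. So the bracket is $\succeq0$.

Its correction vector depends on $J$ but not on $A$. Extending this vector by zeros and averaging over $J$ completes the proof. □

*Proof of Lemma 7.* Let $H=\{u:\mu_u\ge\frac12\}$ and $L=V\setminus H$. For $p\in[0,1]^H$ and $q\in[0,1]^L$, define
$$G(p,q)=f(p,1-q).$$
The function $G$ is non-negative and is submodular in each argument. By Fact 5(a),
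$$G(p,q')-G(p,q)\ \text{ is non-decreasing in }p\text{ whenever }q\le q'. \tag{4}$$
These properties are symmetric in the two arguments.

Put $A=S\cap H$ and $B=L\setminus S$, so that $f(S)=G(A,B)$. We apply the preceding lemmas on $H$ with $(A,\mu)$, and on $L$ with $(B,1-\mu)$. In both cases the corrections have the form $\langle v,S-\mu\rangle$.

Let $K$ and $K'$ be the threshold sets of $2\mu-1$ on $H$ and of $1-2\mu$ on $L$. Conditioning on whether $\theta>\frac12$ in Definition 4 gives $\mathbb E\tilde f(T(\mu))=\frac12(\Gamma_H+\Gamma_L)$, where
$$\Gamma_H=\mathbb E\,G(\tfrac13+\tfrac13K,\tfrac23),\qquad\Gamma_L=\mathbb E\,G(\tfrac23,\tfrac13+\tfrac13K').$$

The functional $\Lambda$ is linear. If $\Delta$ is any non-decreasing function, Definition 10 gives $\Lambda(\Delta)\ge0$ and $\Lambda(\Delta)\ge\Delta(A)-\Delta(\frac23)$. By (4), we may apply the first bound to $G(\cdot,\frac23)-G(\cdot,\frac23B)$ and the second to $G(\cdot,\frac23B)-G(\cdot,0)$. Adding them gives
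$$\Lambda\big(G(\cdot,\tfrac23)\big)\ge\Lambda\big(G(\cdot,0)\big)+G(A,\tfrac23B)-G(A,0)-G(\tfrac23,\tfrac23B)+G(\tfrac23,0).$$
Now apply Lemma 13 to $G(\cdot,\frac23)$ and Lemma 14 to $G(\cdot,0)$. Neither function depends on $S$, so neither do the correction vectors. We obtain
$$\begin{aligned}
2\Gamma_H\succeq{}&G(A,\tfrac23B)-\tfrac49G(A,0)+\tfrac13G(\tfrac23A,0)\\
&+\tfrac32G(\tfrac23A,\tfrac23)+\tfrac12G(0,\tfrac23)-G(\tfrac23,\tfrac23B)-G(\tfrac23,0).
\end{aligned}$$

Let $\gamma(s,t)=G(sA,tB)+G(tA,sB)$. This function is symmetric, and is concave in each variable. Adding the last relation to its mirror image for $\Gamma_L$ gives
$$\begin{aligned}
4\,\mathbb E\tilde f(T(\mu))\succeq{}&\gamma(1,\tfrac23)-\tfrac49\gamma(1,0)+\tfrac13\gamma(\tfrac23,0)\\
&+\tfrac12\Big[G(\tfrac23A,\tfrac23)-G(0,\tfrac23)+G(\tfrac23,\tfrac23B)-G(\tfrac23,0)\Big].
\end{aligned}$$
By (4), the bracket is at least $\gamma(\frac23,\frac23)-\gamma(\frac23,0)$. By concavity, this is at least $\frac23\gamma(1,\frac23)-\frac23\gamma(\frac23,0)$. Using concavity once more,
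$$4\,\mathbb E\tilde f(T(\mu))\succeq\tfrac43\gamma(1,\tfrac23)-\tfrac49\gamma(1,0)\ge\tfrac89\gamma(1,1)=\tfrac{16}9f(S).$$
This is the required inequality.

The vector $w(\mu)$ is a fixed linear combination of constantly many averages of the correction vectors in Lemmas 11–13. Each of their coordinates is an average of partial derivatives of $f$, with bounded coefficients, at points that can be sampled from $\mu$. A partial derivative is the mean of a random marginal value, which has magnitude at most $M$ and costs two queries. □

## References

[BFNS15] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 2015.

[BFS15] N. Buchbinder, M. Feldman, and R. Schwartz. Online submodular maximization with preemption. In *SODA*, 2015.

[BGH+26] K. Banihashem, S. Goudarzi, M. Hajiaghayi, P. Jabbarzade, and M. Monemizadeh. When streaming fails: Dynamic algorithms for unconstrained submodular maximization. In *NeurIPS*, 2026.

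[CGSV24] C.-N. Chou, A. Golovnev, M. Sudan, and S. Velusamy. Sketching approximability of all finite CSPs. *J. ACM*, 2024.

[CGV20] C.-N. Chou, A. Golovnev, and S. Velusamy. Optimal streaming approximations for all Boolean Max-2CSPs and Max-kSAT. In *FOCS*, 2020.

[CP22] X. Chen and B. Peng. On the complexity of dynamic submodular maximization. In *STOC*, 2022.

[Edm70] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[FMV11] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

[GVV17] V. Guruswami, A. Velingker, and S. Velusamy. Streaming complexity of approximating Max 2CSP and Max Acyclic Subgraph. In *APPROX*, 2017.

[Haj26] M. Hajiaghayi. Fully dynamic unconstrained submodular maximization. arXiv:2610.38865, 2026.

[Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.

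[KNW10] D. Kane, J. Nelson, and D. Woodruff. On the exact space complexity of sketching and streaming small norms. In *SODA*, 2010.

[SSSV23] R. Saxena, N. Singer, M. Sudan, and S. Velusamy. Improved streaming algorithms for maximum directed cut via smoothed snapshots. In *FOCS*, 2023.

[Von13] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Lower Bound for USM with Insertions and Deletions

### A.1 Setting

A non-negative submodular function on $n$ elements is fixed and is accessed by value queries. Elements are inserted and deleted, and $\mathrm{OPT}_t$ is the maximum over subsets of the elements present at time $t$. An algorithm *maintains a $\rho$-estimate* if, at each fixed time $t$, its output lies in $[\rho\,\mathrm{OPT}_t,\mathrm{OPT}_t]$ with probability at least $2/3$. The algorithm may know the entire update sequence and may query any set, including sets with absent elements.

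### A.2 Description of the Hard Instance

Fix $0<\epsilon<1/2$. Put $\delta=\epsilon/10$, $d=\lceil25/\epsilon^2\rceil$, and $k=2^d$. Let $D$ be a large multiple of $5$.

**Blocks and updates.** Take a $D$-ary tree with levels $1,\dots,k$, where the root has level $1$. Each node at level $i$ owns a block of $s_i=D^{k+1-i}$ elements, so $n=kD^k$. Traverse the tree depth first, inserting a block on entering its node and deleting it on leaving. There are $2n$ updates.

Each non-root node $c$ independently chooses a uniformly random subset $P_c$ containing $3/5$ of its parent's block.

**Weights.** Choose a length uniformly from $\{2,4,\dots,2^d\}$, and then a uniformly random dyadic interval $I\subseteq\{1,\dots,k\}$ of that length. Draw two independent uniform elements of $I$, and sort them as $i\le j$. Let $\pi_{ij}$ be the probability of the pair $(i,j)$. Note that $\sum_i\pi_{ii}\le1/d$.

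**The base function.** Fix a set $S$ and a node $c$ at level $j$, with path $c_1,\dots,c_j=c$ from the root. Let $t_i$ be the density of $S$ in the block of $c_i$. For $i<j$, let $x_i$ and $y_i$ be its densities in $P_{c_{i+1}}$ and in the rest of that block. Then $t_i=\frac35x_i+\frac25y_i$. Put
$$r_i=x_i-y_i,\qquad t_i'=\tfrac25x_i+\tfrac35y_i=t_i-\tfrac15r_i,$$
and define
$$f_c(S)=\sum_{i<j}\pi_{ij}\,t_j(1-t_i')+2\pi_{jj}\,t_j(1-t_j),\qquad f_0=\sum_cf_c .$$

**The planted functions.** Choose a uniformly random leaf, and a uniformly random subset containing $3/5$ of its block. Along the path to this leaf, $x_i,y_i,r_i,t_i'$ are now defined for all $i\le k$. From here on these symbols refer to that path, and a subscript $I$ denotes the average over $i\in I$. With $\Psi(r)=\max(|r|-\delta,0)^2$, let
$$f_+=f_0+\tfrac6{25}\,\mathbb E_I\Psi(r_I),\qquad f_-=f_0-\tfrac4{25}\,\mathbb E_I\Psi(r_I).$$
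Let $\tau$ be the time at which the chosen leaf's block has been fully inserted.

### A.3 Analysis

**Theorem 15.** *For every $\epsilon>0$ there is $\zeta=2^{-O(1/\epsilon^2)}$ such that, for infinitely many $n$, maintaining a $(4/9+\epsilon)$-estimate requires more than $n^\zeta$ expected amortized queries per update.*

*Proof.* Let $\zeta=1/(2k)$, and suppose an algorithm uses at most $n^\zeta$ expected amortized queries. By Lemma 16, the functions $f_0,f_+,f_-$ are valid inputs. Run the algorithm on all three with the same random bits.

At time $\tau$, the runs on $f_+$ and $f_-$ are both correct with probability at least $1/3$. By Lemma 18, they give the same output with probability at least $4/5$. Thus some number is a correct estimate for both. This contradicts Lemma 17, because
$$\Big(\frac49+\epsilon\Big)\Big(\frac35-\frac\delta2\Big)>\frac4{15}+\frac2{\sqrt d}+\frac\delta3 . \qquad\square$$

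The barrier also applies to algorithms that maintain a set of expected value at least $(4/9+2\epsilon)\mathrm{OPT}_t$. The best value among $O(1/\epsilon)$ independent copies of such an algorithm is a $(4/9+\epsilon)$-estimate with probability at least $2/3$.

**Lemma 16.** *The functions $f_0,f_+,f_-$ are non-negative and submodular.*

*Proof.* A continuously differentiable function of densities is submodular if its gradient is non-increasing in every density. Each $f_c$ has this property and is non-negative. It remains to consider the sum of the terms on the chosen path and the planted term.

We have $\mathbb E\,r_I^2=\sum_{i\le j}\pi_{ij}r_ir_j$. Also, $\Psi'$ is continuous and piecewise linear with slopes $0$ and $2$. Hence the second derivative of $\mathbb E\Psi(r_I)$ in $(r_i,r_j)$ lies in $[0,\pi_{ij}]$ for $i<j$, and in $[0,2\pi_{ii}]$ for $i=j$.

For $i<j$, the base terms have mixed derivatives $-\frac{\pi_{ij}}{25}(6,9,4,6)$ in the pairs $x_jx_i,\ x_jy_i,\ y_jx_i,\ y_jy_i$. The corresponding derivatives of $\mathbb E\Psi(r_I)$ have signs $(+,-,-,+)$. Within level $i$, the base terms have second derivatives $-\frac{2\pi_{ii}}{25}(18,12,8)$ in $x_ix_i,\ x_iy_i,\ y_iy_i$. So all second derivatives remain non-positive for both coefficients $\frac6{25}$ and $-\frac4{25}$.

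Clearly $f_+\ge0$. For $f_-$, use $\Psi(r)\le r^2$, the inequality $t_i(1-t_i)\ge\frac6{25}r_i^2$, and the identity
$$t_j(1-t_i')-\tfrac4{25}r_ir_j=\tfrac25x_j(1-x_i)+\tfrac15x_j(1-y_i)+\tfrac25y_j(1-y_i). \qquad\square$$

**Lemma 17.** *At time $\tau$, the optimum of $f_+$ is at least $\frac35-\frac\delta2$, and the optimum of $f_-$ is at most $\frac4{15}+\frac2{\sqrt d}+\frac\delta3$.*

*Proof.* Only blocks on the chosen path are present, so all other terms $f_c$ vanish. Taking $x_i=1$ and $y_i=0$ for all $i$ gives
$$f_+\ge\tfrac9{25}+\tfrac6{25}(1-\delta)^2\ge\tfrac35-\tfrac\delta2 .$$

For $f_-$, fix any set of present elements, and draw $I$ and $i\le j$ as in the definition of $\pi$. Since $\Psi(r)\ge r^2-2\delta$,
$$f_-\le\mathbb E[t_j(1-t_i')]-\tfrac4{25}\mathbb E\,r_I^2+\tfrac1{2d}+\tfrac\delta3 .$$
If the two draws from $I$ were left unsorted, the first expectation would be $\mathbb E[t_I(1-t_I')]$. We show that sorting changes it by at most $1/\sqrt d$.

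When $i\ne j$, let $I'$ be the smallest dyadic interval containing both, with left half $I_0$ and right half $I_1$. Given $I'$, sorting changes the expectation by
$$\tfrac12\big[t_{I_1}(1-t'_{I_0})-t_{I_0}(1-t'_{I_1})\big]\le\tfrac12|t_{I_1}-t_{I_0}|+\tfrac12|t'_{I_1}-t'_{I_0}| .$$
Each length of $I'$ occurs with probability at most $1/d$, and $I'$ is uniform given its length. Summed over the $d$ lengths, the averages of $\frac14(t_{I_1}-t_{I_0})^2$ equal the variance of $t_1,\dots,t_k$, which is at most $1/4$. By Cauchy–Schwarz, the first term on the right contributes at most $1/(2\sqrt d)$. The same holds for the second.

Finally, for all real $t$ and $r$,
$$t\big(1-t+\tfrac r5\big)-\tfrac4{25}r^2\le t-\tfrac{15}{16}t^2\le\tfrac4{15}.$$
Applying this to $t_I$ and $r_I$ proves the bound. □

**Lemma 18.** *Suppose an algorithm uses at most $n^{1/(2k)}$ expected amortized queries. For large $D$, its runs on $f_0,f_+,f_-$ coincide with probability at least $4/5$.*

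*Proof.* Consider the run on $f_0$, stopped after $Q=\lceil20n^{1+1/(2k)}\rceil$ queries. By Markov's inequality, it is stopped early with probability at most $1/10$. The three functions agree on every set with $|r_i|\le\delta$ for all $i$. It therefore suffices to show, for each level $i$, that the event $E_i$ that some query has $|r_i|>\delta$ has probability $o(1)$.

Let $\mathcal T$ consist of the algorithm's random bits and the answers it receives. Suppose first that the chosen partition at level $i$ is independent of $\mathcal T$. We have $x_i-t_i=\frac25r_i$. Hoeffding's inequality for sampling without replacement then gives, for large $D$,
$$\Pr[E_i]\le2Qe^{-\delta^2s_i/6}\le e^{-\delta^2s_i/7}. \tag{5}$$
This settles $i=k$, since $f_0$ does not depend on the partition of the leaf's block.

Now let $i<k$. The values of $f_0$ lie in $[0,n]$ and have a common denominator of size $O_\epsilon(n^2)$. For large $n$, each answer thus has at most $n^4$ possible values. The $D^i$ sets $P_c$ chosen by the nodes at level $i+1$ are independent of each other and of the random bits. Their mutual informations with $\mathcal T$ therefore satisfy
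$$\sum_c\mathrm I(P_c;\mathcal T)\le4Q\ln n .$$

Consider an event that has probability $p$ under a joint law, and probability at most $p_0$ under the product of its marginals. By the data-processing inequality, the mutual information is at least $p\ln(1/p_0)-\ln2$. The node at level $i+1$ of the chosen path is uniform and is independent of $f_0$ and $\mathcal T$. Averaging over this node and using (5), we obtain
$$\Pr[E_i]\le\frac{7\,(4Q\ln n/D^i+\ln2)}{\delta^2s_i}=O_\epsilon\Big(\frac{\log D}{\sqrt D}\Big).$$
Here we used $D^is_i=D^{k+1}$ and $Q=O_\epsilon(D^{k+1/2})$. A union bound over the $k$ levels completes the proof. □
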